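# The Hardness of Optimal Multi-resolution Quantization and the Price of Convex Codecells

Claude

*Autonomous unpublished manuscript*

**Abstract–** The known polynomial-time algorithms for fixed-rate multi-resolution scalar quantizer design optimize only over quantizers whose codecells are intervals. We show that the restriction cannot be dropped unless P=NP, and we determine its worst-case cost. For squared error the unrestricted problem is strongly NP-hard, already for two stages that differ by one bit, and also for bit-by-bit refinement with equal weights. For the distortion $|x-y|^s$, with $s$ and the weights part of the input, it is NP-hard to approximate within $2^{N^c}$ for any fixed $c$, where $N$ is the alphabet size. On the other hand, let the distortion be a nondecreasing function of $|x-y|$, and grant stage $i$ an extra $\delta_i$ bits. If $\sum_i2^{-\delta_i}\le1$, every source has a multi-resolution quantizer with convex codecells that matches the optimal single-resolution quantizer at every stage. If this Kraft inequality fails, then for squared error convex codecells can be worse by an arbitrary factor than unrestricted codecells with no extra bits, even for exponential sources. Convexity therefore costs exactly $\lceil\log_2L\rceil$ bits in the worst case for $L$ stages. Finally, for squared error with real codewords and no extra bits, we determine the worst-case distortion ratio within an absolute constant factor, for all rates and weights.

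Key words: *Quantization, multi-resolution signal representation, codecell convexity, NP-hardness, Kraft inequality, successive refinement.*

## 1 Introduction

A progressive code describes a signal by a bit string whose prefixes give increasingly accurate reproductions. Its basic component is the multi-resolution scalar quantizer. Let the source take values in $\mathcal A=\{x_1<\dots<x_N\}\subset\mathbf R$ with positive probabilities $p(x)$.

**Definition 1.** Let $R_1<\dots<R_L$ be positive integers. A multi-resolution quantizer (MRQ) $\mathbf Q=(Q_1,\dots,Q_L)$ of these rates labels each symbol by a binary word of length $R_L$. A codecell of stage $Q_i$ is the set of symbols whose labels begin with a given word of length $R_i$. Codecells may be empty. The MRQ is *convex* if each codecell consists of consecutive symbols.

For $L=1$ and the usual distortion measures, some optimal quantizer is convex. For squared error one with $K$ codecells can be found in $O(KN)$ time [19], and by a recent result of Chi and Lian in $O(N\log N)$ time [6]. Vector quantizer design, in contrast, is NP-hard [11].

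For $L\ge2$ the objective is a weighted sum of the distortions of the stages. Descent methods [5, 7] find local optima. Dynamic programming finds the best convex MRQ [16, 20], and Dumitrescu and Wu [8] reduced its running time to $O(R_LN^2)$. However, Effros and Muresan [9] gave discrete sources with no optimal convex MRQ, and Antos [2] gave continuous ones. Convexity is adopted in [8] in order to make the problem tractable. This leaves two questions, which to our knowledge the literature does not answer. Is the restriction necessary for tractability? How much can it cost?

We prove that it is necessary unless P=NP, and we determine the worst-case cost both in bits and in distortion. The same analysis gives the worst-case cost of progressive coding itself. In asymptotic block coding of memoryless sources under squared error, the latter cost is zero for successively refinable sources [10], and at most half a bit per sample at each stage in general [13]. Li [14] studied a scalar version for inputs spread uniformly over a long interval. For arbitrary sources and fixed-rate scalar quantizers, we show that the cost grows with the number of stages and is governed exactly by Kraft's inequality.

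Section 2 formulates the problem. Section 3 proves strong NP-hardness for squared error, and Section 4 proves inapproximability for power distortions with variable exponent. Section 5 characterizes the extra rates that compensate for convexity. Section 6 determines, for squared error, how far the algorithm of [8] can be from the true optimum at unchanged rates.

## 2 Problem Formulation

Throughout, the distortion function is $f(|x-y|)$, with $f$ nonnegative and nondecreasing. Codewords belong to a finite alphabet $\mathcal B\supseteq\mathcal A$. For squared error we also allow $\mathcal B=\mathbf R$. As in [8], the distortion of a codecell $C$ is

$$D(C)=\min_{y\in\mathcal B}\sum_{x\in C}p(x)f(|x-y|),$$

and $D(Q_i)$ is the sum over the codecells of $Q_i$. Splitting a codecell never increases this sum.

**Problem 1.** Given the source, rates $R=(R_1,\dots,R_L)$ and positive weights $U=(U(1),\dots,U(L))$, find an MRQ of rates $R$ that minimizes $\bar D(\mathbf Q)=\sum_iU(i)D(Q_i)$.

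Denote the minimum by $\bar D_{\rm opt}(R,U)$, and the minimum over convex MRQs by $\bar D_{\rm cvx}(R,U)$. Let $D^*(K)$ be the least distortion of a partition of $\mathcal A$ into at most $K$ sets. By the nearest-neighbor rule it is attained by intervals. Designing the stages separately gives the lower bound $\bar D_{\rm sep}(R,U)=\sum_iU(i)D^*(2^{R_i})$, so

$$\bar D_{\rm sep}(R,U)\le\bar D_{\rm opt}(R,U)\le\bar D_{\rm cvx}(R,U).\tag{1}$$

Scaling $p$ or $U$ scales all three quantities equally. We therefore leave them unnormalized and call $p(x)$ the *mass* of $x$. Since extra bits will be added, we do not require $2^{R_L}\le N$, although our hard instances and counterexamples satisfy it.

For squared error, let $V(C)$ be the distortion of $C$ with a real codeword, and let $\mu(C)$ be the weighted mean of $C$. We use three standard identities:

$$V(C)=\frac1{p(C)}\sum_{x,x'\in C,\ x<x'}p(x)p(x')(x-x')^2,\tag{2}$$

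$$\sum_{x\in C}p(x)(x-y)^2=V(C)+p(C)(y-\mu(C))^2,\tag{3}$$

$$V(C\cup\{x\})=V(C)+\frac{p(C)p(x)}{p(C)+p(x)}(x-\mu(C))^2\qquad(x\notin C).\tag{4}$$

In particular $V$ is monotone under inclusion, and $D(C)\ge V(C)$.

**Example.** Take squared error, $\mathcal A=\{1,2,3,4\}$, $p(j)=\eta^j$ with $0<\eta<1$, $R=(1,2)$ and $U=(\eta^2,1)$. The first stage $\{1,3\},\{2,4\}$, followed by four singletons, has $\bar D\le8\eta^5$. In a convex MRQ, either 1 and 2 share a first-stage codecell, or two of $2,3,4$ share a second-stage codecell. In both cases $\bar D\ge\eta^4/2$. Thus the best convex MRQ of an exponential source can be worse than the optimum by any factor.

## 3 NP-hardness for Squared Error

Call a CNF formula *restricted* if each variable occurs exactly twice positively and once negatively. Satisfiability of restricted formulas is NP-complete by the transformation of Tovey [18]: give each occurrence its own variable, join the copies of a variable by a cycle of implications, and complement variables where needed.

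**Theorem 1.** *Let the distortion be squared error. Suppose we are given a restricted formula with $\nu$ variables, any rates with $L\ge2$ and $2^{R_{L-1}}\ge3\nu$, and any positive integer weights with sum $q$. In time polynomial in $q2^{R_L}$ one can construct a source and an integer $\tau$ such that the formula is satisfiable if and only if $\bar D_{\rm opt}(R,U)\le\tau$. The symbols and masses are integers bounded by a polynomial in $q2^{R_L}$. The alphabet $\mathcal B$ may be either $\mathbf R$ or the set of integers in $[x_1,x_N]$.*

In particular, Problem 1 is strongly NP-hard for two stages with $R_2=R_1+1$ and any fixed positive rational weights. It is also strongly NP-hard for the rates $1,2,\dots,r$ with equal weights.

The source consists of heavy *anchors*, which fix the codewords of all stages but the last, and *light* symbols far to their left. The last stage selects one literal in each clause. The earlier stages sort the light codecells by mass, and this sorting charges for inconsistent selections. The logical pattern is familiar from interval selection problems [17]. The work lies in realizing it by squared error on a line.

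**Prices.** Put $n=2^{R_{L-1}}$ and $b=2^{R_L-R_{L-1}}-1$. For $i<L$, divide $\{1,\dots,n\}$ into $2^{R_i}$ consecutive *blocks* of equal size. Let $\gamma_i(j)$ be the average of $2j'$ over the indices $j'$ in the block of $j$; it is an integer. Define

$$\theta_j=\sum_{i<L}U(i)\gamma_i(j).$$

Each $\gamma_i$ is nondecreasing and $\gamma_{L-1}(j)=2j$. Hence $0<\theta_1<\dots<\theta_n\le2nq$.

Denote the negative occurrence of variable $v$ by $(v,1)$, and its positive occurrences by $(v,0)$ and $(v,2)$. Set

$$\ell_{v,0}=2\theta_{3v},\qquad \ell_{v,1}=\theta_{3v-1}+\theta_{3v},\qquad \ell_{v,2}=\theta_{3v-2}+\theta_{3v-1}.$$

**Masses.** Let $m_v=2+5(\nu-v)$ for $1\le v\le\nu$. There are three kinds of light symbols.

- Each occurrence $(v,k)$ has a *literal symbol* of mass $m_v+k$.
- Each clause has *links* of mass 2, one fewer than it has literals.
- For each $v$ there are $b-1$ *fillers* of each of the masses $m_v$, $m_v+2$, $m_v+4$. There are also $(n-3\nu)b$ further fillers of mass 2.

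Let $e$ be the number of links, so that there are $nb+e$ light symbols. Let $M$ be their total mass, and put

$$S=10qnM,\qquad Z=S^{10},\qquad H=S^{22}.$$

Since $n\ge4$ and $M\ge8$, we have $e\le M\le S/40$ and $S\ge320$.

**Positions.** The anchors are $Z+2j$, $1\le j\le n$, each of mass $H$. Each clause forms a cluster in which its literal symbols alternate with its links. The distance from a literal symbol $o$ to each adjacent link is

$$d_o=\left\lceil\sqrt{\frac{S^{14}-2Z\ell_o/U(L)}{h_o}}\ \right\rceil,\qquad\text{where } h_o=\frac{2p(o)}{p(o)+2}\in[1,2).$$

Each filler is a cluster by itself. Place the clusters from left to right, starting at 0, with gaps of $2S^7$ between them. All light symbols then lie in $[0,S^8]$.

By (2), the pair formed by $o$ and an adjacent link has $V$-value $g_o=h_od_o^2$, and

$$0\le g_o-\bigl(S^{14}-2Z\ell_o/U(L)\bigr)\le3S^7.\tag{5}$$

Since $S^9\le2Z\ell_o/U(L)\le S^{11}$, we have $g\le g_o\le S^{14}$, where $g=S^{14}-S^{11}$.

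Two lemmas describe the optimal MRQs of this source. Call an MRQ *anchored* if each stage $i<L$ partitions the anchors into the blocks of that stage. Each codecell of $Q_{L-1}$ then contains exactly one anchor. For a light symbol $x$, let $j(x)$ be the index of the anchor in its codecell. Below, $J_0,J_1,J_2$ denote integers that are computable in polynomial time and do not depend on the MRQ.

**Lemma 1.** *Every optimal MRQ is anchored. Every anchored MRQ satisfies*

$$\Bigl|\sum_{i<L}U(i)D(Q_i)-J_1-2Z\sum_{x\text{ light}}p(x)\theta_{j(x)}\Bigr|\le S^9/2.\tag{6}$$

Proof. By (2), a set of $s$ consecutive anchors has $V=H(s^3-s)/3$. Any other set of $s$ anchors exceeds this by at least $H/n$. The function $(s^3-s)/3$ is integer-valued and strictly convex on the nonnegative integers. Therefore every partition of the anchors into at most $2^{R_i}$ sets, other than the block partition, costs at least $H/n$ more than the block partition.

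Let $J_0$ be the weighted cost of the block partitions of the anchors alone. An MRQ that is not anchored has $\bar D\ge J_0+H/n$. In an anchored MRQ we may use the block means as codewords, and repeat the codewords of stage $L-1$ at stage $L$. This gives $\bar D\le J_0+qM(2Z)^2<J_0+H/n$, which proves the first claim.

Now fix an anchored MRQ and a stage $i<L$. If a codecell has light mass $m$, then by (3) the mean of its anchors is within $(2Zm)^2/H$ of being an optimal codeword. Over all codecells and all stages $i<L$, the weighted discrepancy is at most $q(2ZM)^2/H\le1$. With these codewords the weighted distortion is

$$J_0+\sum_{i<L}U(i)\sum_{x\text{ light}}p(x)\bigl(Z-x+\gamma_i(j(x))\bigr)^2.$$

Expand the square as $(Z-x)^2+2Z\gamma+(\gamma^2-2x\gamma)$. The first terms, together with $J_0$, define $J_1$. The second terms give the sum in (6). The third terms total at most $4qnMS^8=0.4S^9$ in absolute value. □

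Call an anchored MRQ *regular* if each nonempty codecell of $Q_L$ is either a singleton or a link together with an adjacent literal symbol.

In a regular MRQ the $nb+e$ light symbols occupy at most $nb$ codecells. There are thus at least $e$ pairs, so every link is paired and each clause has exactly one unpaired literal symbol. We call this literal *selected*. Conversely, selecting one literal in each clause determines a pairing of all the links. Any distribution of the resulting $nb$ light codecells, $b$ to each anchor, gives a regular MRQ.

**Lemma 2.** *Every optimal MRQ is regular.*

Proof. Two adjacent symbols of a cluster have $V\ge g$, and their squared distance is at least $g/2$. Any other two light symbols have squared distance at least $2g$. They have $V\ge2g$, because all masses are at least 2.

Build a set $C$ of light symbols from left to right. Suppose $x'$ is appended to a set $C'$ with largest element $x$. By (4), $V$ increases by at least

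$$V(\{x,x'\})\left(1+\frac{p(x')\,(p(C')-p(x))}{p(x)\,(p(C')+p(x'))}\right).$$

The last factor is at least 1, and it is at least $1+M^{-2}$ if $|C'|\ge2$. Hence $V(C)\ge(|C|-1)g$. Moreover, $V(C)\ge(|C|-1)g+g/M^2$ unless $C$ is a singleton or an adjacent pair of one cluster.

Consider an anchored MRQ that is not regular. If every anchor is alone at stage $L$, then $\sum(|C|-1)\ge e$ over the nonempty light codecells, so

$$D(Q_L)\ge eg+g/M^2\ge eS^{14}+2S^{12}.$$

If an anchor shares its last codecell with a light symbol, then $D(Q_L)\ge(Z-S^8)^2$, which also exceeds $eS^{14}+2S^{12}$.

A regular MRQ has $D(Q_L)\le eS^{14}+M/4$, where $M/4$ accounts for rounding codewords to integers. By (6), the contributions of the stages $i<L$ to two anchored MRQs differ by at most $4ZnqM+S^9\le S^{11}$. Since $U(L)\ge1$, every regular MRQ is better than every anchored MRQ that is not regular. □

Proof of Theorem 1. Fix a selection. Put $z_o=1$ if occurrence $o$ is selected and $z_o=0$ otherwise. The codecell of occurrence $(v,k)$ has mass $m_v+w_k$, where $w_k=k+2-2z_{v,k}$.

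Let $\Phi(z)$ be the minimum of $\sum_xp(x)\theta_{j(x)}$ over all distributions of the light codecells. By the rearrangement inequality, it is attained by assigning codecells in order of decreasing mass to anchors in order of increasing index. The $3b$ codecells of variable $v$ have masses in $[m_v,m_v+4]$, so they go to the anchors $3v-2$, $3v-1$, $3v$:

- Anchor $3v-2$ receives the $b-1$ fillers of mass $m_v+4$ and a codecell of mass $m_v+\max(w_1,w_2)$.
- Anchor $3v$ receives the $b-1$ fillers of mass $m_v$ and a codecell of mass $m_v+\min(w_0,w_1)$.
- Anchor $3v-1$ receives the rest.

Here we used $w_0\le2\le w_2$. Write $\alpha_v=\theta_{3v-1}-\theta_{3v-2}\ge1$ and $\beta_v=\theta_{3v}-\theta_{3v-1}\ge1$. Up to a constant, variable $v$ contributes

$$\theta_{3v-1}(w_0+w_1+w_2)-\alpha_v\max(w_1,w_2)+\beta_v\min(w_0,w_1)$$

to $\Phi(z)$. Checking four cases for each identity gives

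$$\max(w_1,w_2)=4-z_{v,2}-z_{v,1}z_{v,2},\qquad \min(w_0,w_1)=2-2z_{v,0}-z_{v,1}+z_{v,0}z_{v,1}.$$

Consequently, for a constant $\Phi_0$,

$$\Phi(z)=\Phi_0-\sum_o\ell_oz_o+\Gamma(z),\qquad \Gamma(z)=\sum_vz_{v,1}(\alpha_vz_{v,2}+\beta_vz_{v,0}).\tag{7}$$

By (5), the last stage contributes

$$U(L)eS^{14}-2Z\sum_o\ell_o(1-z_o),\tag{8}$$

with an error of at most $q(3eS^7+M/4)\le S^9/2$.

When (6), (7) and (8) are combined, the terms linear in $z$ cancel. The best regular MRQ with selection $z$ therefore has expected distortion within $S^9$ of $J_2+2Z\,\Gamma(z)$.

The nonnegative integer $\Gamma(z)$ vanishes exactly when no variable is selected both positively and negatively. Such a selection exists if and only if the formula is satisfiable. By Lemma 2, $\bar D_{\rm opt}\le J_2+S^9$ in that case, and $\bar D_{\rm opt}\ge J_2+2Z-S^9$ otherwise. Take $\tau=J_2+Z$. □

The relative gap in this proof is inverse polynomial. Hence the two special cases stated after the theorem have no fully polynomial approximation scheme unless P=NP.

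## 4 Inapproximability for Power Distortions

The algorithm of [8] runs in polynomial time for every power distortion. Without convexity, this class admits no useful approximation guarantee when the exponent and the weights may vary.

**Theorem 2.** *Fix a positive integer $c$. Consider Problem 1 with two stages, $R_2=R_1+1$, rational masses and weights, and distortion $|x-y|^s$, where the integer $s$ is given in unary. It is NP-hard to approximate $\bar D_{\rm opt}$ within the factor $2^{N^c}$.*

Proof. We first convert a restricted formula into a problem of covering by paired intervals, of the kind studied in [3]. Number the occurrences and then the clauses by $1,\dots,T$, so that the occurrences of each literal are consecutive. Form these pairs of integer intervals:

- for each variable, its positive occurrences and its negative occurrence;
- for each occurrence, the occurrence itself and its clause.

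The formula is satisfiable if and only if $\{1,\dots,T\}$ can be covered by choosing at most one interval from each pair. Given a satisfying assignment, choose the intervals of the true literals, let true occurrences cover their clauses, and let false occurrences cover themselves. Conversely, an occurrence that covers its clause must itself be covered by the pair of its variable, and this defines a satisfying assignment.

Let $G$ be the number of pairs, and let $n=2^{R_1}$ be the least power of two with $n\ge3G$. For each pair $[a,b),[a',b')$ create a cluster of five light symbols at spacing 2. Give them, from left to right, the *levels*

$$b,\quad a,\quad 0,\quad a',\quad b'.$$

Add $n-3G$ one-symbol clusters of level $T+1$. Place all clusters at integer positions in $[0,4n]$, with gaps of 4. Add anchors $Z+j$, $1\le j\le n$, where $Z=60n$. Let $\mathcal B$ be the integers in $[0,Z+n]$.

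Define $k(0)=G$ and $k(T+1)=n$. For $1\le t\le T$, let $k(t)$ be $G-1$ plus the number of the $2G$ intervals that start at or before $t$. Some interval starts at 1, so $k$ is nondecreasing.

Give a light symbol $x$ of level $t$ the radius $\rho(x)=Z+k(t)-x\in[56n,61n]$. Give each anchor the radius $1/4$. Set $p(x)=\rho(x)^{-s}$, $U(1)=1$ and $U(2)=(40n)^s$. If $y_i(x)$ is the codeword of $x$ at stage $i$, then

$$\bar D=\sum_x\left[\left(\frac{|x-y_1(x)|}{\rho(x)}\right)^s+\left(\frac{40n\,|x-y_2(x)|}{\rho(x)}\right)^s\right].\tag{9}$$

Define the level of a light codecell as the least level of its symbols. A five-symbol cluster has exactly three partitions into three sets of diameter less than 4. Their levels are

$$\{0,a,a'\},\qquad\{0,b,a'\},\qquad\{0,a,b'\}.$$

We read these as choosing no interval, choosing $[a,b)$, and choosing $[a',b')$. If every five-symbol cluster is partitioned in one of these ways, then for $1\le t\le T$ the number of codecells of level at most $t$ is

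$$k(t)+1-\#\{\text{chosen intervals containing }t\}.\tag{10}$$

Suppose a cover exists, and partition the clusters accordingly. For every $t$, at most $k(t)$ codecells have level at most $t$. Sort the $n$ light codecells by level and join the $j$-th one with anchor $j$ at the first stage. Use the anchors as first-stage codewords and midpoints as second-stage codewords. Every ratio in (9) is then at most 1, so $\bar D\le2N$.

Conversely, suppose every ratio in (9) is at most $1+1/(4Z)$. Then $|x-y_1(x)|<0.3$ for anchors, and $|x-y_1(x)|<\rho(x)+0.3$ for light symbols. So each first-stage codecell contains exactly one anchor, and a light symbol of level $t$ can join anchor $j$ only if $j\le k(t)$.

Also $|x-y_2(x)|<2$ for all $x$, so second-stage codecells have diameter less than 4. Each anchor is therefore alone at the second stage, which leaves one light codecell per anchor. Since only $n$ are available, each five-symbol cluster uses exactly three. The quantity (10) is at most $k(t)$, so the chosen intervals form a cover.

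Thus an unsatisfiable formula gives $\bar D_{\rm opt}>(1+1/(4Z))^s\ge2^{s/(4Z)}$. For $s=4Z(N^c+2N)$ this exceeds $2^{N^c}\cdot2N$. All numbers have polynomial bit length. □

## 5 The Price of Convexity in Rate

A few extra bits allow a convex MRQ to match the intractable optimum. The next theorem says exactly how many are needed.

**Theorem 3.** *Let $\delta=(\delta_1,\dots,\delta_L)$ be nonnegative integers.*

*(a) Suppose $\sum_i2^{-\delta_i}\le1$. For every source, every nondecreasing $f$, and all rates $R$ such that $R+\delta$ is increasing, there is a convex MRQ of rates $R+\delta$ with $D(Q_i)\le D^*(2^{R_i})$ for all $i$. Hence, for all weights,*

$$\bar D_{\rm cvx}(R+\delta,U)\le\bar D_{\rm sep}(R,U)\le\bar D_{\rm opt}(R,U).$$

*(b) Suppose $\sum_i2^{-\delta_i}>1$. For squared error there are rates $R$ for which both ratios*

$$\frac{\bar D_{\rm cvx}(R+\delta,U)}{\bar D_{\rm opt}(R,U)}\qquad\text{and}\qquad\frac{\bar D_{\rm opt}(R+\delta,U)}{\bar D_{\rm sep}(R,U)}$$

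*are unbounded over sources and weights. The first is unbounded over exponential sources, and the second over sources with equiprobable symbols.*

The proof uses one lemma for each direction. A *threshold* is an index $t$ with $1\le t<N$, viewed as a cut between $x_t$ and $x_{t+1}$. The first lemma labels symbols by the digits of a cumulative sum, a device that goes back to Shannon's code and to the alphabetic codes of Gilbert and Moore [12].

**Lemma 3.** *Let $T_1,\dots,T_L$ be sets of thresholds with $\sum_i|T_i|2^{-R_i}<1$. There is a convex MRQ of rates $R$ whose stage $i$ cuts at every threshold of $T_1\cup\dots\cup T_i$.*

Proof. Define

$$\varphi(x_j)=\sum_{i=1}^L2^{-R_i}\,|\{t\in T_i:t<j\}|\in[0,1).\tag{11}$$

Label $x$ by the first $R_L$ binary digits of $\varphi(x)$, so that its index at stage $i$ is $\lfloor2^{R_i}\varphi(x)\rfloor$. The codecells are convex because $\varphi$ is nondecreasing. If $t\in T_i$, then $\varphi(x_{t+1})-\varphi(x_t)\ge2^{-R_i}$. The two symbols thus have different indices at stage $i$ and at all later stages. □

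**Lemma 4.** *Consider any MRQ of rates $R$, and sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_L\subsetneq\mathcal A$. If each symbol of $A_i$ is alone in its codecell at stage $i$, then $\sum_i(|A_i|-|A_{i-1}|)2^{-R_i}<1$.*

Proof. To $x\in A_i\setminus A_{i-1}$ assign the $2^{R_L-R_i}$ words of length $R_L$ that extend its index at stage $i$. If the sets of two symbols met, the shorter index would be a prefix of the other, and its owner would not be alone. So the sets are disjoint. None of them contains the label of a symbol outside $A_L$, so together they have fewer than $2^{R_L}$ words. □

Proof of Theorem 3. (a) Use the following construction.

**Algorithm 1. MRQ Design with Extra Bits.**

Step 1. For each $i$, find the thresholds $T_i$ of an optimal single-resolution quantizer with at most $2^{R_i}$ codecells.

Step 2. Label the symbols by (11), with the rates $R_i+\delta_i$.

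Lemma 3 applies because $\sum_i|T_i|2^{-R_i-\delta_i}<\sum_i2^{-\delta_i}\le1$. Stage $i$ refines the $i$-th quantizer of Step 1, which proves (a).

(b) Let $R_i=it$ and $K_i=2^{R_i}$, with $K_0=1$. For large $t$, the rates $R+\delta$ are increasing and

$$\sum_i(K_i-K_{i-1})2^{-R_i-\delta_i}=(1-2^{-t})\sum_i2^{-\delta_i}\ge1.\tag{12}$$

Let $N=2^{R_L+\delta_L+1}$, and number the symbols in any order. By Lemma 4, every MRQ of rates $R+\delta$ has a stage $i$ at which one of the first $K_i-1$ symbols is not alone. We apply this to two sources, with $0<\eta\le1/2$.

For the first ratio, let the $j$-th symbol be $j$, with mass $\eta^j$, and let $U(i)=\eta^{-K_i}$. In a convex MRQ of rates $R+\delta$, the symbol that is not alone shares its codecell with a neighbor. Both masses are at least $\eta^{K_i}$, so $\bar D_{\rm cvx}(R+\delta,U)\ge1/2$.

Now send the least significant bits first. The codecells of stage $i$ are then the residue classes modulo $K_i$. Reproduce each class by its least element. Only symbols beyond $K_i$ are distorted, so $0<\bar D_{\rm opt}(R,U)\le LN^3\eta$.

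For the second ratio, let the $j$-th symbol be $\eta^j$, with mass 1, and let $U(i)=\eta^{-2(K_i-1)}$. Each of the first $K_i-1$ symbols is at distance at least $\eta^{K_i-1}/2$ from every other symbol. Hence $\bar D_{\rm opt}(R+\delta,U)\ge1/8$. A single-resolution quantizer can isolate these symbols and put the rest in one codecell. So $D^*(K_i)\le N\eta^{2K_i}$ and $0<\bar D_{\rm sep}(R,U)\le LN\eta^2$.

Letting $\eta\to0$ completes the proof. □

If all stages receive the same number of extra bits, the least number that suffices for all sources and rates is therefore exactly $\lceil\log_2L\rceil$. Consecutive rates are almost as bad. For $R_i=i$, inequality (12) holds with $t=1$ whenever fewer than $\lfloor\log_2L\rfloor$ extra bits are granted.

Algorithm 1 does not use the weights. For squared error with real codewords it runs in $O(LN\log N)$ time when Step 1 uses [6].

## 6 The Price of Convexity in Distortion

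We now keep the rates unchanged, and take squared error with $\mathcal B=\mathbf R$. Let $\Pi(R,U)$ be the supremum of $\bar D_{\rm cvx}(R,U)/\bar D_{\rm opt}(R,U)$ over all sources with $\bar D_{\rm opt}>0$. This is the approximation ratio of the algorithm of [8] for Problem 1.

Call integers $1=K_0\le K_1\le\dots\le K_L$ a *schedule* if

$$\sum_{i=1}^L(K_i-K_{i-1})2^{-R_i}<1.\tag{13}$$

Call $\Delta:\{1,2,\dots\}\to[0,\infty)$ a *profile* if it is convex, nonincreasing and eventually zero, with $\Delta(2^{R_1})>0$. Define

$$\kappa(R,U)=\sup_{\text{profiles }\Delta}\ \min_{\text{schedules}}\ \frac{\sum_iU(i)\Delta(K_i)}{\sum_iU(i)\Delta(2^{R_i})}.\tag{14}$$

**Theorem 4.** *For squared error with real codewords, and for all rates and positive weights,*

$$\tfrac12\,\kappa(R,U)\le\Pi(R,U)\le24\,\kappa(R,U).$$

For the upper bound we need nested partitions of nearly optimal distortion. The next lemma uses the nesting and doubling method of Lin *et al.* [15], in a form that keeps the codecells convex.

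**Lemma 5.** *There are partitions $P_1,P_2,\dots$ of $\mathcal A$ into intervals such that $P_{K+1}$ refines $P_K$, the partition $P_K$ has at most $K$ sets, and $D(P_K)\le24D^*(K)$.*

Proof. We may assume $N\ge2$. For an integer $m$, let $k_m$ be the least $K$ with $D^*(K)\le6^m$. We construct successively coarser interval partitions $P^{(m)}$ with at most $k_m$ sets and $D(P^{(m)})\le4\cdot6^m$. Begin with singletons, at an index $m$ with $6^m<D^*(N-1)$.

Given $P^{(m-1)}$, take an optimal codebook of size $k_m$, and let $y(x)$ be the codeword nearest to $x$. Assign each set $C$ of $P^{(m-1)}$ to the codeword $y_C$ nearest to $\mu(C)$, breaking ties to the left. Merge the sets with the same codeword. The means are increasing, so the merged sets are intervals. For $x\in C$,

$$(\mu(C)-y_C)^2\le(\mu(C)-y(x))^2\le2(\mu(C)-x)^2+2(x-y(x))^2.$$

With (3), this gives $D(P^{(m)})\le3D(P^{(m-1)})+2\cdot6^m\le4\cdot6^m$.

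For $K<N$ let $P_K=P^{(m)}$, where $6^{m-1}<D^*(K)\le6^m$. For $K\ge N$ use singletons. □

Proof of Theorem 4. The squared-error costs of intervals satisfy the Monge condition [19]. Under that condition, the least cost of a partition into $K$ intervals is convex in $K$ [1, 4]. Thus $D^*$ is a profile whenever $\bar D_{\rm opt}>0$.

Take a schedule that attains the minimum in (14) for $\Delta=D^*$. Let $T_i$ consist of the thresholds of $P_{K_i}$ that are not thresholds of $P_{K_{i-1}}$. The left side of (13) is increasing in each of $K_1,\dots,K_L$, and $P_{K_i}$ has at most $K_i$ sets. Hence $\sum_i|T_i|2^{-R_i}<1$. Lemmas 3 and 5 give

$$\bar D_{\rm cvx}\le24\sum_iU(i)D^*(K_i)\le24\,\kappa\,\bar D_{\rm sep},$$

and the upper bound follows from (1).

For the lower bound, fix a profile $\Delta$ and put $c_j=\Delta(j)-\Delta(j+1)$. Then $c_1\ge\dots\ge c_m>0=c_{m+1}$ for some $m$. Adding an arbitrarily small multiple of $\max(2^{R_L}-K,0)$ to $\Delta(K)$, we may assume $m+1\ge2^{R_L}$.

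Let symbol 0 lie at the origin with mass 1. For $1\le j\le m$, let symbol $j$ lie at $\lambda^j$ with mass $c_j\lambda^{-2j}$. As $\lambda\to\infty$, the least symbol of any set $C$ carries almost all of its mass. So (2) gives

$$V(C)\longrightarrow\sum_{j\in C,\ j\ne\min C}c_j.\tag{15}$$

There are finitely many MRQs, so we may compute with these limiting costs.

Use the residue classes of $j$ modulo $2^{R_i}$ at stage $i$. Their least symbols are $0,\dots,2^{R_i}-1$, so this stage has distortion $\Delta(2^{R_i})$. Hence $\bar D_{\rm opt}\le\sum_iU(i)\Delta(2^{R_i})$.

Now consider any convex MRQ. Let $A_i$ be the set of symbols $j<m$ that are alone at stage $i$, and put $K_i=|A_i|+1$. By Lemma 4 this is a schedule. A codecell $\{a,\dots,b\}$ with $a<b$ has cost $c_{a+1}+\dots+c_b$, which is at least half of $\sum_{j=a}^bc_{j+1}$. Therefore

$$2D(Q_i)\ge\sum_{0\le j<m,\ j\notin A_i}c_{j+1}\ge\sum_{j\ge K_i}c_j=\Delta(K_i).$$

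The second inequality holds because only $K_i-1$ terms of a nonincreasing sequence are omitted. Summing with the weights and taking the supremum over $\Delta$ gives $\Pi\ge\kappa/2$. □

**Corollary 1.** *For squared error with real codewords the following hold.*

*(i) For two stages of any rates, with $U(1)+U(2)=1$, we have $1/(4U(1))\le\Pi\le1/U(1)$.*

*(ii) For the rates $1,\dots,r$ and $U(i)=\beta^i$ with fixed $\beta>1$, we have $\Pi=\Theta(r^{\log_2\beta})$.*

*(iii) For the rates $1,\dots,r$ and nonincreasing weights, we have $\Pi\le3$.*

Proof. (i) Repeating an optimal first stage gives $\bar D_{\rm cvx}\le D^*(2^{R_1})\le\bar D_{\rm opt}/U(1)$.

For the lower bound, put $n=2^{R_1}$ and $B=2^{R_2-R_1}$. Take $\Delta(K)=\max(nB-K,0)+h\max(n-K,0)$, with $h$ so large that a minimizing schedule has $K_1=n$. Then (13) forces $K_2\le n+B-1$, so $\Delta(K_2)\ge(n-1)(B-1)\ge\Delta(n)/2$. Since $\Delta(nB)=0$, we get $\kappa\ge1/(2U(1))$.

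(ii) Let $\delta=\lceil\log_2r\rceil$ and $K_i=2^{\max(1,i-\delta)}$ for $i\ge1$. The sum in (13) is at most $1/2+(r-1)2^{-\delta-1}<1$. For every profile, this schedule gives a ratio of at most $\beta^{\delta+1}/(\beta-1)$ in (14). Hence $\kappa=O(r^\gamma)$, where $\gamma=\log_2\beta$.

For the converse, take $\Delta(K)=\max(K^{-\gamma}-\varepsilon,0)$ and let $\varepsilon\to0$. The denominator in (14) tends to $r$. Condition (13) implies $\sum_{i=1}^rK_i2^{-i}<3$. By Jensen's inequality, the limiting numerator $\sum_i(K_i2^{-i})^{-\gamma}$ is at least $r(r/3)^\gamma$. Hence $\kappa\ge(r/3)^\gamma$.

(iii) Let $T_1$ be the thresholds of an optimal quantizer with at most two codecells. For $2\le j\le r/2$, let $T_{2j}$ be those of an optimal quantizer with at most $2^j$ codecells. Leave the other sets empty. Lemma 3 applies, since $1/2+\sum_{j\ge2}(2^j-1)4^{-j}=11/12$.

Stages 1, 2 and 3 have distortion at most $D^*(2)$ and total weight at most $3U(1)$. Stages $2j$ and $2j+1$ have distortion at most $D^*(2^j)$ and total weight at most $2U(j)$. Thus $\bar D_{\rm cvx}\le3\bar D_{\rm sep}$. □

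The weights $U(i)=4^i$ offset the usual gain of 6 dB per bit, and so give all resolutions comparable importance. For them the worst-case ratio is $\Theta(r^2)$.

## 7 Conclusion

Optimal fixed-rate multi-resolution scalar quantization under squared error is strongly NP-hard, even with a single refinement bit. Unless P=NP, an exact polynomial-time method must therefore restrict the problem, as the convexity assumption does.

For distortions that are nondecreasing in $|x-y|$, convex codecells with $\lceil\log_2L\rceil$ extra bits match even separately optimized stages. For squared error no smaller number suffices in general. At unchanged rates, with squared error and real codewords, formula (14) gives the worst-case loss within an absolute constant factor. That loss is at most 3 for bit-by-bit refinement with nonincreasing weights, and it is unbounded when the fine stages dominate.

The lower bounds of Sections 5 and 6 are worst-case statements, and their sources have a large dynamic range. We have not tried to optimize the constants in Theorem 4.
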